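\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
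\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Queries Do Not Help Agnostic Learning\\ under Log-Concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Gaussian distribution, label queries make it cheaper to agnostically learn a ReLU or a halfspace in two ways. The time needed for error $\opt+\eps$ falls from $d^{\poly(1/\eps)}$ to $\poly(d)2^{\poly(1/\eps)}$, and the number of labels needed for error $O(\opt)+\eps$ falls from $\tilde\Theta(d/\eps)$ to $\tilde O(d+1/\eps)$. We show that both gains are lost when the marginal is an unknown log-concave distribution.

Our first result is a black-box reduction that removes the queries from any agnostic learner for log-concave marginals. It applies to every noise-stable concept class. Under subexponential hardness of continuous LWE, it implies that an improper query learner for one ReLU or one halfspace needs time $d^{(1/\eps)^{\Omega(1)}}$, even for isotropic marginals whose potential has Hessian between $0.99I$ and $1.01I$. Our second result is unconditional. For $\eps\ge1/d$, a query learner that draws polynomially many unlabeled examples needs $\tilde\Omega(d/\eps)$ queries to learn a general ReLU to error $O(\opt)+\eps$, or even $d^{0.99}\opt+\eps$. In both constructions the labeling function is independent of the target, and the marginal alone makes the two agree.
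\end{abstract}

\section{Introduction}

Fitting a ReLU $\sigma(W\cdot x-t)=\max\{W\cdot x-t,0\}$ or a halfspace to adversarially corrupted labels is a basic problem of robust learning. The goal is to compete with $\opt$, the error of the best function in the class. For random examples with Gaussian marginal the picture is fairly complete. Error $\opt+\eps$ takes time $d^{\poly(1/\eps)}$, and there is cryptographic evidence that this is necessary~\cite{KKMS08,DKR23,Tie23}. For general thresholds, error $O(\opt)+\eps$ takes $\tilde\Theta(d/\eps)$ labels.

A learner that may ask for the label of any point does better on both counts. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ24} reach error $\opt+\eps$ in time $\poly(d)2^{\poly(1/\eps)}$. Diakonikolas, Kane and Ma~\cite{DKM26} reach error $O(\opt)+\eps$ for general ReLUs with $d\,\polylog(1/\eps)+\tilde O(\min\{1/p,1/\eps\})$ queries, where the \emph{bias} $p$ is the probability that the target is nonzero. They also prove that a learner confined to a polynomial-size pool of random points needs $\tilde\Omega(d/p)$ labels. The same separation holds for halfspaces~\cite{DKM24}.

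These query algorithms assume that the marginal is exactly Gaussian, and they use this assumption to manufacture new typical points. Many passive algorithms need much less. They work for every isotropic log-concave marginal, without being told which one~\cite{KKMS08,ABL17,DGKKS20}. At the other extreme, Feldman~\cite{Fel09} proved that queries are useless for agnostic learning under arbitrary marginals. That argument relies on marginals with small finite support, so it leaves the well-behaved case open:
\begin{quote}
{\em Do queries help robust learning under log-concave marginals, or does their power depend on knowing the marginal?}
\end{quote}

\paragraph{Our Results}
We show that both known benefits of queries depend on knowing the marginal. The first result is an analogue of Feldman's theorem for log-concave distributions. It holds for all classes that are stable under small input noise, including Lipschitz networks and functions of halfspaces (see Theorem~\ref{th remove} and Corollary~\ref{cor remove} for formal statements).

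\begin{theorem}[Removing Queries, Informal]\label{inf remove}
If a stable class can be agnostically learned with queries in time $\poly(d,1/\eps)$ under all nearly isotropic log-concave marginals, then it can be agnostically learned without queries in time $\poly(d,1/\eps)$ under all isotropic log-concave marginals.
\end{theorem}

The reduction changes the marginal very little. Starting from the Gaussian, it transfers the hardness of passive learning to query learners (see Theorem~\ref{th hard}).

\begin{theorem}[Computational Lower Bound, Informal]\label{inf hard}
Consider learning a ReLU or a halfspace to error $\opt+\eps$ with queries, under isotropic densities $e^{-V}$ with $0.99I\preceq\nabla^2V\preceq1.01I$. If noisy sparse parities are hard to learn, no algorithm runs in time $g(1/\eps)\poly(d)$, for any function $g$. If continuous LWE is subexponentially hard, time $d^{(1/\eps)^{\Omega(1)}}$ is necessary for $d^{-1/5}\le\eps\le1/\polylog(d)$.
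\end{theorem}

The hard marginals have density within a constant factor of the Gaussian. Polynomial regression~\cite{KKMS08} therefore solves these instances in time $d^{\poly(1/\eps)}$ with no queries, and the lower bound has the right form. It applies to improper learners, whereas the hardness result of~\cite{DKKTZ24} concerns proper ones.

The last result is about the low-noise regime of~\cite{DKM24,DKM26}. It needs no computational assumption (see Theorem~\ref{th label}).

\begin{theorem}[Query Lower Bound, Informal]\label{inf label}
Let $p\ge1/d$. Under nearly isotropic log-concave marginals, an algorithm with $M$ unlabeled examples needs $d/(p\,\polylog(dM))$ queries to learn a ReLU of bias $p$ to error $cp/\log(1/p)$, for a constant $c>0$. This holds even if $\opt\le p\,\polylog(dM)/d$. The same number of queries is needed for halfspaces.
\end{theorem}

For example, at $p=1/d$ the query complexity is $\tilde O(d)$ under the Gaussian and $\tilde\Omega(d^2)$ under log-concave marginals. Arbitrary queries then obey the same lower bound as pool-based active learning.

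The results have three limits. They concern learners that access the marginal through samples, so they do not address the question of~\cite{DKKTZ24} about improper learning under the exact Gaussian. The reduction loses a polynomial in the accuracy, so we do not determine the exponent of $1/\eps$ in Theorem~\ref{inf hard}. Finally, we do not know whether Theorem~\ref{inf label} extends to $p\ll1/d$.

Angluin and Kharitonov~\cite{AK95} used signatures to make queries useless in distribution-free learning. Lange and Qiao~\cite{LQ25} proved limitations of queries in testable learning, where the learner must be sound for every marginal. Our learner only has to be correct on log-concave marginals. Sharma~\cite{Sha26} studies the marginals for which a pool can replace queries when learning halfspaces. Several of our tools come from earlier work. The smoothed benchmark in Section~\ref{sec remove} is a variant of the one in~\cite{CKKMS24}, and the passive hard instances follow~\cite{KK14,GKK19,DKR23,Tie23}. Section~\ref{sec label} uses a second-moment comparison with a planted model, as in~\cite{AC08,MRZ15}. It also builds on the union bound over successful query positions from~\cite{DKM24,DKM26}.

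\paragraph{Preliminaries and Notation}
A class $\cC$ contains functions on $\R^d$ for each $d$, and is closed under adding irrelevant variables. The class of ReLUs is $\{\sigma(W\cdot x-t):\norm W\le1,\ t\ge0\}$.

\begin{definition}[Agnostic Learning with Queries]
An instance consists of a marginal $\mu$ on $\R^d$ and a labeling function $y$, which assigns a real random variable to each point. Put $\err(h)=\E_{x\sim\mu}(h(x)-y(x))^2/2$ and $\opt=\inf_{c\in\cC}\err(c)$. A \emph{query learner} may draw examples from $\mu$, and may obtain a fresh draw of $y(x)$ at any point $x$. A \emph{passive learner} sees only random labeled examples. A learner has excess error $\eps$ under a family of marginals if, on every instance with $\mu$ in the family, it outputs with probability $2/3$ some $h$ with $\err(h)\le\opt+\eps$.
\end{definition}

Running time includes the time to evaluate $h$. Gaussian sampling and real arithmetic have unit cost. We write $\gamma$ for the standard Gaussian density in any dimension, and $\Phi(t)=\pr_{\xi\sim N(0,1)}(\xi>t)$. Matrix norms are operator norms. A distribution is \emph{nearly isotropic} if its mean has norm at most $0.1$ and its covariance is within $0.1$ of $I$. A density $\mu$ is an \emph{$\eta$-perturbation} of $\nu$ if the two have the same mean and covariance and, at every point,
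\[
|\mu/\nu-1|\le\eta,\qquad \norm{\nabla^2\log(\mu/\nu)}\le\eta .
\]
We call an $\eta$-perturbation of $\gamma$ \emph{$\eta$-Gaussian}.

For a random vector $X\sim\nu$ and $s\in(0,1)$, let $X_s=\sqrt{1-s^2}X+sg$ with an independent $g\sim\gamma$, and let $\nu_s$ be its density. A class is \emph{$\Gamma$-stable} if, for some constant $a>0$, we have $\norm{c(X_s)-c(X)}_{L_2}\le\Gamma s^a$ for all $c\in\cC$, all $s$, and all isotropic log-concave $X$. ReLUs and halfspaces are $O(1)$-stable. Functions of $j$ halfspaces are $O(\sqrt j)$-stable, and $L$-Lipschitz functions are $O(L\sqrt d)$-stable (Appendix~\ref{app background}).

\paragraph{Organization}
Section~\ref{sec field} constructs the random function that supplies our labels. Section~\ref{sec remove} uses it to remove queries and to prove the computational lower bounds. Section~\ref{sec label} gives the query lower bound.

\section{Warm-up: A Nearly Linear Function That Cannot Be Learned}\label{sec field}

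The usual way to defeat queries is to corrupt the labels outside the typical set of the marginal. Log-concave distributions resist this. They have no bottlenecks, and a learner that can recognize corrupted labels may use them as a guide and walk inside the typical set.

We proceed differently. We append coordinates $z$ to the example $x$, and let the label be a function of $m(z)$, where $m$ is random and unrelated to the target. We then choose a marginal under which $m(z)$ is correlated with a concept $c(x)$. This asks two things of $m$. It must be hard to learn, or the learner would output the labeling function itself. It must also be very smooth, or the marginal would not be log-concave. A random multilinear form has both properties.

Let $3\le k\le n$, and write $z=(z^1,\dots,z^k)$ with blocks $z^j\in\R^n$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes below $1/4$ and equals $1$ above $1/2$. Let $G\in(\R^n)^{\otimes k}$ have independent $N(0,1)$ entries. Define
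\[
\pi(v)=\chi\Big(\frac{\norm v}{\sqrt n}\Big)\frac v{\norm v},\qquad
\phi(z)=\pi(z^1)\otimes\dots\otimes\pi(z^k),\qquad m(z)=\ip G{\phi(z)},
\]
with $\pi(0)=0$. The function $m$ is odd in each block, and $\norm{\phi(z)}\le1$. Call a block \emph{short} if its norm is below $\sqrt n/2$. If $z$ has no short block, then $\norm{\phi(z)}=1$ and $m(z)\sim N(0,1)$. Call $G$ \emph{regular} if $|\ip G{v_1\otimes\dots\otimes v_k}|\le6k\sqrt n$ for all unit vectors $v_1,\dots,v_k$.

\begin{lemma}[Smoothness]\label{lm smooth}
The tensor $G$ is regular with probability at least $1-e^{-k^2n}$. There is an absolute constant $C_0\ge1$ such that, with $\Lambda=C_0k^2$, every regular $G$ satisfies $\norm{\nabla m(z)}\le\Lambda$ and $\norm{\nabla^2m(z)}\le\Lambda/\sqrt n$ for all $z$.
\end{lemma}

Although its Hessian is tiny, $m$ has $n^k$ degrees of freedom. The next lemma says that far fewer bits about $G$ do not help to predict $m$ at a fresh point.

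\begin{lemma}[Unpredictability]\label{lm unpredictable}
Let $\mathcal H$ be a fixed set of functions $\R^{kn}\to[-1,1]$ with $\ln|\mathcal H|\le4n^{k-1}$. With probability $0.99$ over $G$, for all $a\in\mathcal H$ and all $\vartheta\in\{\sign,\tanh,|\tanh|\}$,
\[
\Big|\E_{z\sim\gamma}a(z)\vartheta(m(z))-\E_{z\sim\gamma}a(z)\cdot\E_{\xi\sim N(0,1)}\vartheta(\xi)\Big|\le C_1n^{-1/4},
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app field}.

\section{Removing the Queries from an Arbitrary Agnostic Learner}\label{sec remove}

We treat two settings together. In \emph{regression}, labels lie in $[-1,1]$ and $\cC$ is closed under multiplication by numbers in $[0,1]$. In \emph{classification}, labels, concepts and hypotheses are $\pm1$-valued, so $\err$ is twice the 0-1 loss. For a passive example $(X,Y)$, define the smoothed benchmark
\[
\opt_s=\inf_{c\in\cC}\E(c(X_s)-Y)^2/2 .
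\]

\begin{theorem}\label{th remove}
There is an absolute constant $c_1\in(0,1)$ for which the following holds. Let $\eps,\eta,s\in(0,1)$ and $k\ge3$, and let
\[
\delta=\frac{\eta s^2}{24\Lambda^2},\qquad \eps'=c_1\eps\delta^2,\qquad n\ge(C_1/\eps')^4 .
\]
Let $(X,Y)$ have a log-concave marginal $\nu$ on $\R^d$. Suppose that $\A$ is a query learner for $\cC$ on $\R^{d+kn}$ with excess error $\eps'$ under the $\eta$-perturbations of $\nu_s\otimes\gamma$, and that $\A$ uses at most $T\le n^{k-1}$ examples and queries in total. Then Algorithm~\ref{alg remove} draws at most $T$ copies of $(X,Y)$ and makes no queries. With probability $0.6$, it outputs a randomized hypothesis with error at most $\opt_s+\eps$. Its running time is that of $\A$ plus $\poly(d,n^k)$.
\end{theorem}

\begin{algorithm}[h]
\caption{\textsc{PassiveSimulation} (Run a query learner on random examples)}\label{alg remove}
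\begin{algorithmic}[1]
\State Draw $G$, and put $\beta=\delta\E_{\xi\sim N(0,1)}|\tanh\xi|$.
\State Run $\A$, answering a query $(x,z)$ with $\sign(m(z))$.
\For{each example that $\A$ requests}
\State Draw $(X,Y)$ and $z\sim\gamma$, and put $x=X_s$.
\State With probability $(1-\delta Y\tanh m(z))/2$, negate the first block of $z$.
\State Give $\A$ the point $(x,z)$ and the label $\sign(m(z))$.
\EndFor
\State Let $h$ be the output of $\A$, clipped to $[-1,1]$.
\State \Return the rule that, on input $X$, draws $X_s$ and an independent $z\sim\gamma$, and predicts $h(X_s,z)/\beta$ in regression or $h(X_s,z)$ in classification.
\end{algorithmic}
\end{algorithm}

The simulator can answer every query because it chose the labeling function itself. The true label $Y$ is used only to bias $z$. Let $f(x)=\E[Y\mid X_s=x]$. Smoothing bounds the first two derivatives of $f$ independently of the dimension, so this bias barely changes the curvature of the marginal.

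\begin{lemma}[The Simulated Marginal]\label{lm marginal}
For fixed $G$, the points given to $\A$ are independent with density
\[
\mu(x,z)=\nu_s(x)\gamma(z)\big(1+\delta f(x)\tanh m(z)\big).
\]
If $G$ is regular, $\mu$ is an $\eta$-perturbation of $\nu_s\otimes\gamma$. If $\nu$ is $\alpha$-strongly log-concave with $\alpha\le1$, then so is $\nu_s$.
\end{lemma}

A hypothesis that cannot predict $m(z)$ can gain only by predicting $f(x)$. The next lemma makes this precise. Write $\err_\mu$ for the error on the simulated instance, and let
\[
\Psi(h)=\E_{\nu_s\otimes\gamma}\big[h(x,z)^2/2-\beta h(x,z)f(x)\big].
\]

\begin{lemma}[Error Transfer]\label{lm transfer}
With probability $0.99$, the hypothesis $h$ in Algorithm~\ref{alg remove} satisfies $|\err_\mu(h)-\frac12-\Psi(h)|\le3\eps'$, and every function $c$ of $x$ alone with $\norm c_{L_2(\nu_s)}\le3$ satisfies $|\err_\mu(c)-\frac12-\Psi(c)|\le6\eps'$.
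\end{lemma}

Up to rescaling, $\Psi$ is the error on the passive problem, and Theorem~\ref{th remove} follows. When the running time of $\A$ is polynomial in the dimension, $k$ can be a constant.

\begin{corollary}\label{cor remove}
Let $\cC$ be $\Gamma$-stable.
\begin{enumerate}[leftmargin=*]
\item Let $\Gamma=\poly(d)$. A $\poly(d,1/\eps)$-time query learner under nearly isotropic log-concave marginals yields a $\poly(d,1/\eps)$-time passive learner under isotropic log-concave marginals.
\item Let $\Gamma$ and $\eta$ be constants. A query learner under $\eta$-Gaussian marginals with running time $g(1/\eps)\poly(d)$ yields a passive learner under $N(0,I)$ with running time $g'(1/\eps)\poly(d)$, for some function $g'$.
\end{enumerate}
\end{corollary}

\subsection{Application: Hardness of Learning a ReLU or a Halfspace with Queries}

We use two assumptions, both about distinguishing with constant advantage. Continuous LWE was introduced in~\cite{BRST21} with a quantum reduction from worst-case lattice problems. See~\cite{GVV22} for a classical reduction from LWE.

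\begin{assumption}[Noisy Sparse Parities]\label{as parity}
For every $b$ there is a $j$ such that no $O(d^b)$-time algorithm distinguishes uniform examples in $\{\pm1\}^d$ labeled by an unknown parity of $j$ variables, with noise rate $1/4$, from examples with independent uniform labels.
\end{assumption}

\begin{assumption}[Continuous LWE]\label{as clwe}
Let $w$ be a secret uniform unit vector in $\R^d$, and let $X\sim N(0,I)$ and $\xi\sim N(0,1)$. For some $a\in(0,1)$ and all large $d$, no $2^{d^a}$-time algorithm distinguishes samples $(X,\ 6\sqrt d\,w\cdot X+\xi\bmod2\pi)$ from samples whose second entry is independent and uniform.
\end{assumption}

\begin{theorem}\label{th hard}
Fix $\eta\in(0,1)$, and consider query learners with excess error $\eps$ for ReLUs, or for halfspaces, under $\eta$-Gaussian marginals on $\R^d$. The following hold even for deterministic $\pm1$ labels.
\begin{enumerate}[leftmargin=*]
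\item Under Assumption~\ref{as parity}, no learner runs in time $g(1/\eps)\poly(d)$, for any function $g$.
\item Under Assumption~\ref{as clwe}, there is a $c>0$ such that every learner needs time $d^{(1/\eps)^c}$ when $\eps$ is small enough and $\eps^{-5}\le d\le2^{(1/\eps)^c}$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app remove}.

\section{Label Complexity Lower Bound for General ReLUs}\label{sec label}

In Section~\ref{sec remove} the labels are only weakly correlated with the best concept. We now use the small Hessian of $m$ to make them agree almost perfectly.

\begin{theorem}[Query Complexity Lower Bound]\label{th label}
There are constants $C,c,p_0>0$ for which the following holds. Let $d$ be large enough, $1/d\le p\le p_0$, $\Phi(t)=p$, and $d\le M\le2^{d^{0.01}}$. Consider any algorithm that draws $M$ unlabeled examples and makes at most $d/(p\log^CM)$ queries. There is an instance on $\R^d$, with a nearly isotropic log-concave marginal, such that:
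\begin{enumerate}[leftmargin=*]
\item some ReLU with unit weight vector and threshold $t$ has bias $(1+o(1))p$ and error at most $p\log^C(M)/d$;
\item with probability at least $2/3$, the output of the algorithm has error at least $cp/\log(1/p)$.
\end{enumerate}
For halfspaces and the 0-1 loss, the same holds with errors $p\log^C(M)/\sqrt d$ and $p/10$, respectively.
\end{theorem}

\paragraph{The Instance} Set
\[
N=M^5,\quad \ell=\lceil\ln N\rceil,\quad k=500\ell,\quad n=\Big\lfloor\frac d{2k}\Big\rfloor,\quad
A=\frac{\sqrt n}{2\Lambda},\quad \tau=\frac\ell A,\quad \rho=\sqrt{1-\tau^2}.
\]
Thus $A^2=\Theta(d/\ell^5)$, $A\ge\ell^{10}$ and $t^2\le\ell$. A point of $\R^d$ is a pair $(x,z)$ with $z\in\R^{kn}$ and $x\in\R^{d_0}$, where $d_0=d-kn\ge d/2$. Let $H(u)=\max_{|\lambda|\le\ell}(\lambda u-\lambda^2/2)$ be the Huber function, which equals $u^2/2$ for $|u|\le\ell$.

Draw $G$ and an independent uniform unit vector $w\in\R^{d_0}$. Under the marginal $\mu$, the vector $z$ has density proportional to $\gamma(z)e^{Am(z)}$, and
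\begin{equation}\label{eq x}
x=\big(\rho(m(z)-A)+\tau\xi\big)w+x_\perp .
\end{equation}
Here $\xi$ has density proportional to $e^{-H}$, $x_\perp\sim N(0,I-ww^\top)$, and $z,\xi,x_\perp$ are independent. The label is
\begin{equation}\label{eq y}
y(x,z)=\sigma\big(m(z)-A-t+\tau\xi'\big),\qquad \xi'\sim N(0,1)\text{ fresh}.
\end{equation}
For halfspaces, the label is $+1$ if~\eqref{eq y} is positive and $-1$ otherwise. In both cases it does not depend on $w$ or on $x$.

The marginal is concentrated near the curved hypersurface $w\cdot x=m(z)-A$. Its curvature is small enough to be absorbed by the Gaussian potential.

\begin{lemma}\label{lm logconcave}
If $G$ is regular, then $\mu$ is log-concave.
\end{lemma}

\paragraph{The Pool Looks Gaussian}
Let $(x_i,z_i)$, $i\in[N]$, be independent draws from $\mu$. Call the pool \emph{separated} if no $z_i$ has a short block and $|\cos\angle(z_i^j,z_{i'}^j)|\le1/4$ for all $j$ and all $i\ne i'$.

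\begin{lemma}[Planted Model]\label{lm planted}
The joint law of $w$, $G$ and the pool is within total variation distance $o(1)$ of the following. Independently draw a uniform $w$, standard Gaussian $x_i\in\R^{d_0}$ and $\xi_i\in\R$, a standard Gaussian tensor $G'$, and standard Gaussian $z_1,\dots,z_N$ conditioned on being separated. Put $u_i=\rho\,w\cdot x_i+\tau\xi_i$ and $G=G'+\sum_i\lambda_i\phi(z_i)$, where $\lambda$ is chosen so that $m(z_i)=A+u_i$ for all $i$.
\end{lemma}

\begin{lemma}\label{lm valid}
With probability $1-o(1)$ over $(w,G)$, the marginal $\mu$ is log-concave and nearly isotropic, and $\sigma(w\cdot x-t)$ satisfies item~1 of Theorem~\ref{th label}, as does $\sign(w\cdot x-t)$ for halfspaces. Moreover, the label~\eqref{eq y} satisfies $\pr(y>0)=(1+o(1))p$ and $\pr(y\ge1/(2t))\ge p/10$.
\end{lemma}

\paragraph{Positive Labels Are Expensive}
In the planted model, all information about $w$ sits in the values $u_i$. The value $u_i$ has a noticeable effect only on positive labels near $z_i$. For points with nonzero blocks, define
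\[
\dist(z,z')=\Big(\sum_{j=1}^k\sin^2\angle(z^j,z'^j)\Big)^{1/2},\qquad R_i=\{z:\dist(z,z_i)\le\sqrt k/4\}.
\]
An algorithm \emph{opens} the region $R_i$ when it first receives a positive answer to a query with $z\in R_i$.

There are two natural ways to open a region. One is to query pool points until some $u_i$ exceeds $t$, which takes about $1/p$ queries. The other is to walk into $R_i$ through the set where the label is positive. The tilt $e^{Am}$ lets us place that set at height about $A$, where its Gaussian measure is about $e^{-A^2/2}$. Reaching a new region in this way takes about $A^2$ queries. The main lemma shows that no strategy does much better.

\begin{lemma}\label{lm open}
Let $r=\lfloor d/\ell^4\rfloor$. An algorithm that sees the pool and makes $q\le2r+r/(p\ell^7)$ queries opens $r$ regions with probability $o(1)$.
\end{lemma}

An accurate hypothesis would locate $r$ positive pool points with $2r$ more queries, and this gives Theorem~\ref{th label}. The full proofs are in Appendix~\ref{app label}.

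\appendix
\section*{Appendix}

\paragraph{Structure of Appendix}
Appendix~\ref{app background} lists standard facts. Appendices~\ref{app field}, \ref{app remove} and~\ref{app label} prove the statements of Sections~\ref{sec field}, \ref{sec remove} and~\ref{sec label}.

\section{Preliminaries and Related Background}\label{app background}

A density $e^{-V}$ is $\alpha$-strongly log-concave if $V(x)-\alpha\norm x^2/2$ is convex.

\begin{fact}[\cite{BL76,LV07}]\label{fact lc}
An $\alpha$-strongly log-concave distribution has covariance at most $I/\alpha$. Linear images of log-concave distributions are log-concave. A real log-concave variable $\xi$ with $\E\xi^2\le1$ satisfies $\pr(|\xi|>u)\le e^{1-u}$. A real log-concave variable with variance $1$ has density at most $1$.
\end{fact}

The stability claims of the introduction follow. For isotropic $X$ and a unit vector $v$, we have $\E(v\cdot(X_s-X))^2\le2s^2$. This handles ReLUs and Lipschitz functions, with $a=1$. A halfspace changes value only if $|v\cdot X-t|\le s^{2/3}$ or $|v\cdot(X_s-X)|>s^{2/3}$. This has probability $O(s^{2/3})$, which gives $a=1/3$. A union bound handles $j$ halfspaces. By the triangle inequality, stability gives $\opt_s\le\opt+O(\Gamma s^a)$ whenever $\Gamma s^a\le1$.

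\begin{fact}[Concentration]\label{fact gauss}
The following standard bounds hold; item~5 is Lemma~2.2 of~\cite{DG03}.
\begin{enumerate}[leftmargin=*]
\item If $F_1,\dots,F_J$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\E\max_i|F_i-\E F_i|\le L\sqrt{2\ln(2J)}$.
\item For independent $g,g'\sim N(0,I_n)$, we have $\pr(\norm g<\sqrt n/2)\le e^{-n/4}$ and $\pr(|\cos\angle(g,g')|>1/4)\le2e^{-n/32}$.
\item An $r\times d$ standard Gaussian matrix has norm above $\sqrt d+\sqrt r+u$ with probability at most $e^{-u^2/2}$.
\item $\pr(\chi^2_q\ge u)\le2^{q/2}e^{-u/4}$.
\item For a uniform unit vector $w\in\R^d$, $r<d$ and $b>1$, we have $\pr(\sum_{i\le r}w_i^2\ge br/d)\le(be^{1-b})^{r/2}$.
\end{enumerate}
\end{fact}

\begin{fact}[Adaptive Measurements]\label{fact adaptive}
Let $v$ be a rotationally invariant random vector. Choose $a_1,\dots,a_j$ in turn, each as a function of the earlier values $a_i\cdot v$. The norm of the projection of $v$ onto their span is stochastically dominated by the norm of the first $j$ coordinates of $v$.
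\end{fact}
\begin{proof}
Orthonormalize the $a_i$ as they arrive, adding a new direction whenever $a_i$ is already in the span. Given the coordinates of $v$ seen so far, the rest of $v$ is rotationally invariant in the orthogonal complement. By induction, the observed coordinates have the law of the first $j$ coordinates of $v$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec field}}\label{app field}

\subsection{Proof of Lemma~\ref{lm smooth}}
Take a $1/(2k)$-net of the unit sphere of $\R^n$ with at most $(5k)^n$ points. By multilinearity, the maximum of $|\ip G{v_1\otimes\dots\otimes v_k}|$ over unit vectors is at most twice its maximum over the net. So $G$ fails to be regular with probability at most $2(5k)^{nk}e^{-9k^2n/2}\le e^{-k^2n}$.

The map $v\mapsto\chi(\norm v)v/\norm v$ has first and second directional derivatives bounded by a constant $C\ge1$ that does not depend on $n$. Those of $\pi$ are therefore bounded by $C/\sqrt n$ and $C/n$. Let $G$ be regular and let $v=(v^1,\dots,v^k)$ be a unit vector, so that $\sum_j\norm{v^j}\le\sqrt k$. The product rule gives
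\[
|\partial_vm|\le6k\sqrt n\cdot\frac C{\sqrt n}\sum_j\norm{v^j}\le6Ck^{3/2},\qquad
|\partial_v^2m|\le6k\sqrt n\cdot\frac{C^2}n\Big(\sum_j\norm{v^j}\Big)^2\le\frac{6C^2k^2}{\sqrt n}.
\]
Take $C_0=6C^2$.\qed

\subsection{Proof of Lemma~\ref{lm unpredictable}}
The blocks are independent and rotationally invariant, so $\E_z\phi(z)\phi(z)^\top\preceq n^{-k}I$. Let $\vartheta:\R\to[-1,1]$ be $L$-Lipschitz, and put $F_a(G)=\E_za(z)\vartheta(m(z))$. Then
\[
|F_a(G)-F_a(G')|\le L\big(\E_z\ip{G-G'}{\phi(z)}^2\big)^{1/2}\le Ln^{-k/2}\norm{G-G'}_F .
\]
Some block of $z$ is short with probability at most $ke^{-n/4}$. Hence $\E_GF_a$ is within $2ke^{-n/4}$ of $\E a\cdot\E\vartheta(\xi)$. By Fact~\ref{fact gauss}(1),
\[
\E_G\max_{a\in\mathcal H}|F_a-\E a\cdot\E\vartheta(\xi)|\le O(L/\sqrt n)+2ke^{-n/4}.
\]
This covers $\tanh$ and $|\tanh|$. For $\sign$, let $\vartheta(u)$ be $Lu$ clipped to $[-1,1]$, with $L=n^{1/4}$. Both functions have Gaussian mean zero, and $\E_G\E_z|\sign(m)-\vartheta(m)|\le1/L+ke^{-n/4}$. Since $k\le n$, all three expected maxima are $O(n^{-1/4})$. Markov's inequality finishes the proof.\qed

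\section{Omitted Proofs from Section~\ref{sec remove}}\label{app remove}

\subsection{Proof of Lemma~\ref{lm marginal}}
Negating the first block preserves $\gamma$ and negates $m$. Given $(x,Y)$, the final $z$ therefore has density $\gamma(z)(1+\delta Y\tanh m(z))$. Averaging over $Y$ given $x$ yields the formula for $\mu$.

Suppose that $\nu$ is $\alpha$-strongly log-concave, where $0\le\alpha\le1$, and write $\rho=\sqrt{1-s^2}$. The law of $(X,Y)$ given $X_s=x$ is the original law reweighted by
\[
\exp\big(\rho\,x\cdot X/s^2-\rho^2\norm X^2/(2s^2)\big).
\]
Its $X$-marginal is $(\alpha+\rho^2/s^2)$-strongly log-concave. For a unit vector $v$, let $S$ be $\rho\,v\cdot X/s^2$ minus its conditional mean. Fact~\ref{fact lc} gives
\[
\E[S^2\mid x]\le\frac{\rho^2}{s^2(\alpha s^2+\rho^2)}\le\frac1{s^2}.
\]
Differentiating in $x$, we get
\[
\partial_vf=\E[YS\mid x],\qquad \partial_v^2f=\E[(Y-f)S^2\mid x],\qquad -\partial_v^2\log\nu_s=s^{-2}-\E[S^2\mid x].
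\]
So $|\partial_vf|\le1/s$ and $|\partial_v^2f|\le2/s^2$. Also $-\partial_v^2\log\nu_s\ge\alpha/(\alpha s^2+\rho^2)\ge\alpha$, which is the last claim of the lemma.

Let $F=f(x)\tanh m(z)$ and $R=1/s+\Lambda\le2\Lambda/s$. For regular $G$, Lemma~\ref{lm smooth} gives $|F|\le1$, $\norm{\nabla F}\le R$, and $\norm{\nabla^2F}\le2/s^2+2\Lambda/s+\Lambda^2+\Lambda\le2R^2$. Since $\delta\le1/2$,
\[
\norm{\nabla^2\log(1+\delta F)}\le4\delta R^2+4\delta^2R^2\le6\delta R^2\le\eta .
\]
Clearly $|\delta F|\le\eta$. Finally, a monomial of degree less than $k$ omits some block of $z$, and $F$ is odd in that block. So $\mu$ and $\nu_s\otimes\gamma$ have the same moments of degree less than $k$. As $k\ge3$, their means and covariances agree.\qed

\subsection{Proof of Lemma~\ref{lm transfer}}
We stop $\A$ if it exceeds $T$ calls. Fix all randomness other than $G$: the passive examples, the smoothing noise, the initial vectors $z$, the uniform variables that decide the negations, and the coins of $\A$. A query answer then depends on $G$ through one bit. An example depends on $G$ through two bits, the negation and the label. Hence $h$ belongs to a set of at most $4^T$ functions that does not depend on $G$.

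Let $\mathcal H$ contain the constant $1$ and, for each such $h$, the three functions of $z$ obtained by averaging $h$, $hf$ and $h^2f$ over $x\sim\nu_s$. Then $\ln|\mathcal H|\le4n^{k-1}$, and Lemma~\ref{lm unpredictable} applies with error $C_1n^{-1/4}\le\eps'$. With expectations taken under $\nu_s\otimes\gamma$,
\[
\err_\mu(h)-\tfrac12=\tfrac12\E h^2+\tfrac\delta2\E[h^2f\tanh m]-\E[h\,\sign(m)]-\delta\E[hf|\tanh m|].
\]
The last three terms are within $\eps'$ of $0$, $0$ and $-\beta\E[hf]$, respectively. This proves the first claim. For a function $c$ of $x$ alone, each expectation in the same identity factors. The second term vanishes because $\tanh m$ has mean zero. Using the test function $1$, each of the last two terms contributes error at most $\eps'\E|c|\le3\eps'$.\qed

\subsection{Proof of Theorem~\ref{th remove}}
For regular $G$, Lemma~\ref{lm marginal} shows that $\A$ interacts with an exact copy of an admissible instance. Clipping does not increase its error. With probability at least $2/3-0.01-e^{-k^2n}\ge0.6$, the learner succeeds and the conclusion of Lemma~\ref{lm transfer} holds. We assume this event. Choose $c_1$ so that $10\eps'\le\eps\beta^2/2$.

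For a function $g$, let $L(g)=\E(g(X_s,z)-Y)^2/2$, where $z\sim\gamma$ is independent. Pick $c\in\cC$ with $L(c)\le\opt_s+\eps/2$.

In regression, $L(g)=\E Y^2/2+\Psi(\beta g)/\beta^2$. Since $0\in\cC$, we have $L(c)\le1$ and so $\norm c_{L_2(\nu_s)}\le3$. The learner competes with $\beta c\in\cC$, which gives $\Psi(h)\le\Psi(\beta c)+10\eps'$. Therefore
\[
L(h/\beta)\le L(c)+10\eps'/\beta^2\le\opt_s+\eps .
\]
In classification, $L(g)=1+(\Psi(g)-1/2)/\beta$ for $\pm1$-valued $g$. The learner competes with $c$, so $L(h)\le L(c)+10\eps'/\beta\le\opt_s+\eps$.

Drawing $G$ and answering each of the $T\le n^{k-1}$ calls takes time $\poly(d,n^k)$.\qed

\subsection{Proof of Corollary~\ref{cor remove}}
Suppose that $\A$ runs in time $g(1/\eps')D^b$ in dimension $D$, for an integer $b\ge1$. In item~1, $g$ is a polynomial. Take $k=2b+2$ and $s=(\eps/\Gamma)^{1/a}$, where we may assume $\Gamma\ge1$. Let $n=\lceil\max\{d,(C_1/\eps')^4,g(1/\eps')\}\rceil$. Then $D=d+kn\le n^2$, and so $T\le n^{2b+1}=n^{k-1}$. For item~2, apply Theorem~\ref{th remove} with $\nu=\nu_s=\gamma$. The error is at most $\opt_s+\eps\le\opt+O(\eps)$.

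For item~1, first keep each passive example with probability $e^{-\eta\norm X^2/2}$, where $\eta=c\eps/d$ and $c$ is a small constant. An example is discarded with probability at most $c\eps/2$. The new marginal $\nu$ is $\eta$-strongly log-concave. It is nearly isotropic, by Cauchy--Schwarz and the fourth-moment bound from Fact~\ref{fact lc}. By Lemma~\ref{lm marginal}, all $\eta$-perturbations of $\nu_s\otimes\gamma$ are log-concave and nearly isotropic, so Theorem~\ref{th remove} applies. The law of a kept example has density at most $1+O(\eps)$ with respect to the original law. Thus $\opt_s$ grows by $O(\eps)$, and the error of a $[-1,1]$-valued hypothesis changes by $O(\eps)$. After clipping, the output has error $\opt+O(\eps)$ on the original distribution.

Finally, errors of clipped hypotheses lie in $[0,2]$. Fixing the coins of the hypothesis at random therefore raises its error by at most $\eps$ with probability $\Omega(\eps)$. Repetition and validation on $\poly(1/\eps)$ examples give a deterministic hypothesis with success probability $2/3$. Rescale $\eps$ to finish.\qed

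\subsection{Proof of Theorem~\ref{th hard}}
If $Y$ is a uniform sign independent of $X$, no hypothesis beats the \emph{trivial error}, which is $1/2$ in regression and $1$ in classification. If instead $\E[Y\sigma(w\cdot X-t)]=\theta>0$, with $X\sim\gamma$, a unit vector $w$ and $t\ge0$, then the ReLU $\theta\sigma(w\cdot X-t)$ beats it by at least $\theta^2/2$. A halfspace with correlation $\theta$ beats it by $\theta$. A passive learner with excess error below half of this gap distinguishes the two cases by validation.

For item~1, multiply each coordinate of a Boolean example by an independent half-Gaussian. This gives $X\sim\gamma$ and $\E[Y\mid X]=P(X)/2$, where $P(X)=\prod_{i\in I}\sign(X_i)$ and $|I|=j$. Let $w=\sum_{i\in I}e_i/\sqrt j$. Only the multilinear term contributes to $\E[P(X)(w\cdot X)^j]$, so this expectation is positive. Hence $u\mapsto\E[P(X)\mid w\cdot X=u]$ is nonzero. It is even or odd, so it is nonzero on $u>0$. Differentiating in $t$ shows that $P$ has nonzero correlation with some $\sigma(w\cdot X-t)$ and with some $\sign(w\cdot X-t)$, with $t\ge0$. Negating one coordinate of $w$ negates the correlation, so we can make it positive. The gap depends only on $j$. Corollary~\ref{cor remove}(2) now gives a distinguisher with running time $O_j(d^b)$, where $b$ does not depend on $j$. This contradicts Assumption~\ref{as parity}.

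For item~2, take samples $(X,B)$ from Assumption~\ref{as clwe} in dimension $d_1=\lfloor\eps^{-1/20}\rfloor$, and put $\omega=6\sqrt{d_1}$. Draw $Y\in\{\pm1\}$ with mean $-\cos B$ for ReLUs and $\sin B$ for halfspaces. In the null case $Y$ is an independent uniform sign. Otherwise $\E[Y\mid X]$ is $-e^{-1/2}\cos(\omega\,w\cdot X)$ or $e^{-1/2}\sin(\omega\,w\cdot X)$. Integration by parts gives
\[
\int_0^\infty u\gamma(u)\cos(\omega u)\,du=-\frac{\gamma(0)}{\omega^2}+O(\omega^{-3}),\qquad
\int_0^\infty\gamma(u)\sin(\omega u)\,du=\frac{\gamma(0)}\omega+O(\omega^{-2}).
\]
The gap is thus $\Omega(d_1^{-2})$ for ReLUs and $\Omega(d_1^{-1/2})$ for halfspaces.

Set $c=a/100$, $k=\lfloor d_1^{a/2}\rfloor$ and $n=\lfloor d/(2k)\rfloor$. Pad $X$ with independent Gaussians to dimension $d-kn$. We apply Theorem~\ref{th remove} with both the smoothing parameter and the passive accuracy equal to $d_1^{-3}$. By stability, the total loss is $O(d_1^{-3})$ for ReLUs and $O(d_1^{-1})$ for halfspaces, which is of smaller order than the gap.

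The theorem requires accuracy $\eps'=\Theta(d_1^{-15}k^{-8})=\Omega(d_1^{-19})$, which is at least $\eps$. Since $d\ge\eps^{-5}$, we have $n\ge(C_1/\eps')^4$ and $n\ge\sqrt d$. A learner with running time $d^{(1/\eps)^c}\le d^{k/4}\le n^{k-1}$ therefore gives a distinguisher with running time $d^{O(k)}$. Because $\log d=O(d_1^{a/5})$, this is less than $2^{d_1^a}$, a contradiction.\qed

\section{Omitted Proofs from Section~\ref{sec label}}\label{app label}

Throughout, $o(1)$ refers to $d\to\infty$, uniformly in $p$ and $M$. We write $K(z,z')=\ip{\phi(z)}{\phi(z')}$, so that $|K(z,z')|\le\prod_j|\cos\angle(z^j,z'^j)|$.

\subsection{Proof of Lemma~\ref{lm logconcave}}
Up to an additive constant, $-\log\mu(x,z)$ equals
\[
\frac{\norm z^2}2-Am(z)+\frac{\norm{x_\perp}^2}2+H\Big(\frac{w\cdot x-\rho(m(z)-A)}\tau\Big).
\]
By the definition of $H$, this is the maximum over $|\lambda|\le\ell$ of
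\[
\frac{\norm z^2}2-\Big(A+\frac{\lambda\rho}\tau\Big)m(z)+\frac{\norm{x_\perp}^2}2+\frac{\lambda(w\cdot x+\rho A)}\tau-\frac{\lambda^2}2 .
\]
We have $|A+\lambda\rho/\tau|\le2A$ and $\norm{\nabla^2m}\le\Lambda/\sqrt n=1/(2A)$. Each of these functions is therefore convex, and so is their maximum.\qed

\subsection{Proof of Lemma~\ref{lm planted}}
Let $Z=\E_{z\sim\gamma}e^{Am(z)-A^2/2}$. Then $\E_GZ\ge1-ke^{-n/4}$. By Fact~\ref{fact gauss}(2), an independent Gaussian pair $z,z'$ fails to be separated with probability at most $4ke^{-n/32}$. A separated pair has $|K(z,z')|\le4^{-k}$. Since $A^2\le n/64$,
\[
\E_GZ^2\le\E_{z,z'}e^{A^2K(z,z')}\le\exp(A^24^{-k})+4ke^{-n/64}\le1+N^{-6}.
\]
By Chebyshev's inequality, the event $\mathcal Z=\{|Z-1|\le N^{-2}\}$ has probability $1-o(1)$.

With respect to the standard Gaussian measure, $(G,z_1,\dots,z_N)$ has density $Z^{-N}\prod_ie^{Am(z_i)-A^2/2}$. For any $z,z'$ we have $\E_Ge^{Am(z)+Am(z')-A^2}\le e^{A^2}$. So the probability that $\mathcal Z$ holds and a given pair in the pool is not separated is at most $2e^{A^2}\cdot4ke^{-n/32}$. A union bound shows that, with probability $1-o(1)$, $\mathcal Z$ holds and the pool is separated.

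On this event $Z^N=1+o(1)$, and $v=\sum_i\phi(z_i)$ satisfies $|\norm v^2-N|\le N^24^{-k}$. The density is then
\[
(1+o(1))\exp\big(A\ip Gv-A^2\norm v^2/2\big).
\]
Hence, up to total variation $o(1)$, the $z_i$ are Gaussian conditioned on separation, and $G\sim N(Av,I)$ given the $z_i$.

Let $\Sigma=(K(z_i,z_{i'}))_{i,i'}$, so that $\norm{\Sigma-I}_F\le N4^{-k}$. Under the last law, the vector $(m(z_i))_i$ is $N(A\Sigma\mathbf1,\Sigma)$. The component of $G$ orthogonal to all $\phi(z_i)$ is an independent standard Gaussian. Replacing $N(A\Sigma\mathbf1,\Sigma)$ by $N(A\mathbf1,I)$ costs $o(1)$ in total variation. Replacing the $N$ Huber variables in~\eqref{eq x} by standard Gaussians costs $O(Ne^{-\ell^2/2})=o(1)$.

Now the $u_i=m(z_i)-A$ are independent standard Gaussians. Each $(u_i,w\cdot x_i)$ is a standard Gaussian pair with correlation $\rho$, and $x_i\sim N(0,I)$ for every $w$. Drawing $x_i$ first and $u_i$ second gives the stated model.\qed

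\subsection{Proof of Lemma~\ref{lm valid}}
By Lemmas~\ref{lm smooth} and~\ref{lm logconcave}, $\mu$ is log-concave with probability $1-o(1)$. By Lemma~\ref{lm planted}, the pool is $o(1)$-close to $N$ standard Gaussian points independent of $w$. We compare its empirical statistics with those of both distributions.

For any log-concave distribution, put in isotropic position, the empirical mean and covariance of $N$ samples have expected error $O(d/\sqrt N)=o(1)$. This follows from the fourth-moment bound in Fact~\ref{fact lc}. Applying it to $\mu$ and to $\gamma$ shows that $\mu$ is nearly isotropic with probability $1-o(1)$. Similarly, Hoeffding's inequality shows that for any fixed threshold $u$, with probability $1-o(1)$,
\begin{equation}\label{eq tail}
\big|\pr_\mu(w\cdot x>u)-\Phi(u)\big|\le N^{-1/3}\le p/\sqrt d .
\end{equation}

The arguments of the target and of the label differ by
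\[
\Delta=w\cdot x-(m(z)-A+\tau\xi')=(1-1/\rho)\,w\cdot x+\tau\xi/\rho-\tau\xi' .
\]
This is a sum of three log-concave variables with second moments $O(\tau^2)$. So $\E\Delta^4=O(\tau^4)$, and $\pr(|\Delta|>\Delta_0)\le N^{-2}$ for a fixed $\Delta_0=O(\tau\ell)=o(1/t)$. We assume~\eqref{eq tail} for $u\in\{t,\,t\pm\Delta_0,\,t+1/t\}$. Then the bias of the target and $\pr(y>0)$ are both $(1+o(1))p$. Moreover,
\[
\E(\sigma(w\cdot x-t)-y)^2\le\Delta_0^2\pr(w\cdot x>t-\Delta_0)+O(\tau^2/N)=O(\tau^2\ell^2p)=p\,\ell^{O(1)}/d .
\]
The halfspace errs with probability at most $\pr(|w\cdot x-t|\le\Delta_0)+N^{-2}=O(\Delta_0tp+p/\sqrt d)=p\,\ell^{O(1)}/\sqrt d$.

Finally, $\Phi(t+1/t)/\Phi(t)\to1/e$ as $t\to\infty$. For small enough $p_0$, this gives $\pr(y\ge1/(2t))\ge\pr(w\cdot x>t+1/t)-N^{-2}\ge p/10$.\qed

\subsection{Proof of Lemma~\ref{lm open}}
We work in the planted model of Lemma~\ref{lm planted} and fix the coins of the algorithm. It suffices to treat the labels~\eqref{eq y}, since they determine the halfspace labels. Let $\xi'_j$ be the noise in the $j$th answer. With probability $1-o(1)$, the tensor $G'$ is regular and all of $|w\cdot x_i|$, $|\xi_i|$ and $|\xi_j'|$ are at most $\ell$. Call this event $\mathcal E$.

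For $I\subseteq[N]$, let $X_I$ be the matrix with rows $x_i$, $i\in I$. Apply Fact~\ref{fact gauss}(3) with $u=2\sqrt{r\ell}$ and take a union bound. With probability $1-o(1)$,
\begin{equation}\label{eq gram}
\norm{X_I}^2\le(1+1/\ell)d_0\qquad\text{for all }I\text{ with }|I|=r .
\end{equation}

\paragraph{Step 1: Localizing the Oracle}
The function $\dist$ satisfies the triangle inequality. Indeed, up to a factor $\sqrt2$ it is the Frobenius distance between the tuples of projections onto the lines spanned by the blocks. Also $|K(z,z')|\le e^{-\dist(z,z')^2/2}$. Pool points are at distance at least $0.96\sqrt k$ from each other, so the regions are disjoint. Put $\kappa=e^{-k/50}\le N^{-10}$. Then
\begin{equation}\label{eq far}
|K(z,z')|\le\kappa\quad
\begin{cases}
\text{if $z$ and $z'$ lie in different regions, or}\\
\text{if $K(z,z_i)>1/2$ and $z'\notin R_i$.}
\end{cases}
\end{equation}
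In both cases $\dist(z,z')\ge\sqrt k/5$; in the second we use $\dist(z,z_i)\le\sqrt{2\ln2}\le\sqrt k/20$. The second case includes $z=z_i$. A point with a zero block has $\phi=0$ and lies in no region.

For $z\in R_i$, define
\[
\psi(z)=\phi(z)-K(z,z_i)\phi(z_i),\qquad \tilde m(z)=\ip{G'}{\psi(z)}+K(z,z_i)(A+u_i).
\]
Note that $\norm{\psi(z)}^2\le1-K(z,z_i)^2$. Outside all regions, put $\psi(z)=\phi(z)$ and $\tilde m(z)=\ip{G'}{\psi(z)}$.

In the planted model $\lambda=\Sigma^{-1}\lambda'$, where $\Sigma$ is the Gram matrix of the $\phi(z_i)$ and $\lambda'_i=A+u_i-\ip{G'}{\phi(z_i)}$. With probability $1-o(1)$, all $|\lambda_i'|\le d$. In
\[
m(z)=\ip{G'}{\phi(z)}+\sum_i\lambda_iK(z,z_i),
\]
replace $\lambda$ by $\lambda'$ and drop the terms with $z\notin R_i$. The result is $\tilde m(z)$. Since $\norm{\Sigma-I}\le N4^{-k}$, the change is at most $2N^3d\,4^{-k}+Nd\kappa\le N^{-8}$, for every $z$. Each answer contains fresh $N(0,\tau^2)$ noise. Answering with $\tilde m$ in place of $m$ therefore changes the law of the transcript by at most $qN^{-8}/\tau=o(1)$.

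From now on we use $\tilde m$. We also fix the $x_i$, $z_i$ and $\xi_i$, subject to~\eqref{eq gram}. The remaining randomness is $w$, $G'$ and the $\xi'_j$, which are independent.

\paragraph{Step 2: Fixing the Times of the Openings}
For $J\subseteq[q]$ with $|J|=r$, define the \emph{$J$-run} of the algorithm as follows. All regions start unmarked. If query $j$ falls in an unmarked region and $j\notin J$, the answer is $0$. Otherwise we \emph{measure}
\[
Y_j=\ip{G'}{\psi(z)}+\tau\xi_j'
\]
at the queried point $z$. We then mark the region of $z$, if there is one, and answer $\sigma(\tilde m(z)-A-t+\tau\xi_j')$. The run stops after the last time in $J$. It \emph{succeeds} if every query in $J$ marks a new region and has a positive answer.

If the first $r$ openings of the true run occur at the times in $J$, then the $J$-run coincides with the true run and succeeds. We will prove that, for every $J$,
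\begin{equation}\label{eq run}
\pr(\mathcal E\text{ holds and the $J$-run succeeds})\le(Ct^2p)^r+2e^{-r\ell},
\end{equation}
where $C$ is an absolute constant. There are at most $(eq/r)^r$ sets $J$, and $q/r\le2+1/(p\ell^7)\le d$. The sum of~\eqref{eq run} over $J$ is thus at most
\[
\big(eCt^2(2p+\ell^{-7})\big)^r+2(ed\,e^{-\ell})^r .
\]
This is $o(1)$ for small enough $p_0$, which proves the lemma.

\paragraph{Step 3: Three Kinds of Openings}
Suppose that $\mathcal E$ holds, and that query $j\in J$ is at $z\in R_i$ and has a positive answer. With $K=K(z,z_i)$, this means $Y_j+K(A+u_i)>A+t$. At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $w\cdot x_i\ge t-1/\ell$;
\item $K>1/2$ and $Y_j\ge(1-K)A+1/(4\ell)$;
\item $\ip{G'}{\psi(z)}\ge A/2$.
\end{enumerate}
Indeed, if (a) fails then $0\le A+u_i\le A+t-1/(2\ell)$. For $K>1/2$ this gives (b). For $K\le1/2$ it gives $Y_j>(A+t)/2$, and hence (c).

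It follows that a successful run has at least $r/\ell$ markings of kind (b), or at least $r/\ell$ of kind (c), or at least $(1-2/\ell)r$ of kind (a). We bound these three probabilities without conditioning on $\mathcal E$.

\emph{Kind (a).} This is the argument of~\cite{DKM26}. Condition on $G'$ and the $\xi'_j$. The $J$-run depends on $w$ only through the values $w\cdot x_i$ for marked regions, which are at most $r$ adaptive linear measurements. Suppose that $(1-2/\ell)r$ of them are at least $t-1/\ell$. By~\eqref{eq gram}, the projection of $w$ onto the span of the marked $x_i$ has squared norm at least $br/d_0$, where
\[
b=\frac{(1-2/\ell)(t-1/\ell)^2}{1+1/\ell}=t^2-O(1).
\]
Here we used $t^2\le\ell$. For small $p_0$ we have $b>1$. By Facts~\ref{fact adaptive} and~\ref{fact gauss}(5), the probability is at most $(O(te^{-t^2/2}))^r\le(Ct^2p)^r$.

\emph{Kind (b).} Condition on $w$. The queries of the $J$-run are then functions of the earlier measurements. Suppose that query $j\in J$ marks $R_i$ and has $K>1/2$. Suppose also that all earlier measurements have absolute value at most $d$, as they do on $\mathcal E$. Every earlier measured point $z'$ lies outside $R_i$, so~\eqref{eq far} gives $|\ip{\psi(z)}{\psi(z')}|\le4\kappa$.

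Let $v$ be the vector of these inner products, $Y$ the vector of earlier measurements, and $B$ the Gram matrix of the earlier $\psi(z')$. Gaussian conditioning remains valid for adaptively chosen measurements. Given the past, $Y_j$ is therefore Gaussian, with variance at most $\norm{\psi(z)}^2+\tau^2\le2(1-K)+\tau^2$ and mean
\[
v^\top(B+\tau^2I)^{-1}Y\le4\kappa qd/\tau^2\le1/(8\ell).
\]
The conditional probability of (b) is at most
\[
\exp\Big(-\frac{((1-K)A+1/(8\ell))^2}{4(1-K)+2\tau^2}\Big)
\le\exp\Big(-\min\Big\{\frac A{16\ell},\frac1{128\ell^2\tau^2}\Big\}\Big)=e^{-A/(16\ell)} .
\]
Whether (b) holds at time $j$ is determined by the measurements up to that time, so these bounds multiply. The probability that $\mathcal E$ holds and at least $r/\ell$ markings are of kind (b) is at most $2^re^{-rA/(16\ell^2)}\le e^{-r\ell}$.

\emph{Kind (c).} Condition on $w$ and the $\xi_j'$. The $J$-run makes at most $q$ adaptive linear measurements of $G'$. By Fact~\ref{fact adaptive}, the squared norm of the projection of $G'$ onto their span is dominated by $\chi^2_q$.

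Different markings occur in different regions. By~\eqref{eq far}, their vectors $\psi(z)$ have pairwise inner products at most $4\kappa$ in absolute value, so their Gram matrix has norm at most $2$. If $r/\ell$ markings are of kind (c), the squared norm of the projection is at least $u=rA^2/(8\ell)=\Theta(rd/\ell^6)$. Since $p\ge1/d$, we have $q\le r(2+d/\ell^7)=o(u)$. By Fact~\ref{fact gauss}(4), the probability is at most $e^{-u/8}\le e^{-r\ell}$.

Adding the three bounds proves~\eqref{eq run}.\qed

\subsection{Proof of Theorem~\ref{th label}}
Choose $C$ large enough for Lemma~\ref{lm valid}, and so that $d/(p\log^CM)\le r/(p\ell^7)$. Suppose that, on every instance satisfying Lemma~\ref{lm valid}, the algorithm outputs with probability at least $1/3$ a hypothesis $h$ with $\err(h)\le p/(2000t^2)$.

Let $S=\{h\ge1/(4t)\}$. On each of the events $S\cap\{y=0\}$ and $S^c\cap\{y\ge1/(2t)\}$, we have $|h-y|\ge1/(4t)$. So each has probability at most $32t^2\err(h)\le0.016p$. By Lemma~\ref{lm valid}, $\pr(S\cap\{y>0\})\ge0.084p$. Hence
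\[
\mu(S)\ge0.08p\qquad\text{and}\qquad\pr(y>0\mid S)\ge0.8 .
\]
For halfspaces, the same two bounds hold for $S=\{h=1\}$ whenever $h$ has 0-1 error at most $p/10$.

Run the algorithm on the first $M$ points of the pool. Then query the first $2r$ of the remaining pool points that lie in $S$. Given the instance, the remaining points are independent of $h$. Since $(N-M)p\ge d^4/2$ and $r\to\infty$, with probability $1-o(1)$ there are $2r$ such points and at least $r$ of their labels are positive.

The combined algorithm makes at most $2r+r/(p\ell^7)$ queries and opens $r$ regions with probability at least $1/3-o(1)$. This contradicts Lemma~\ref{lm open}. As $t^2\le2\ln(1/p)$, the theorem follows.\qed

\end{document}
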